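# The Price of an Unknown Delay Channel: Learning from Censored Labels at Rate $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Delay Complexity Dimension (DCD) predicts that learning from delayed and censored labels takes $\mathrm{DCD}/\varepsilon^2$ samples. The known upper bound gives the learner an oracle for the label posterior. What remains without the oracle? We answer this for class-conditional delays, where label $y$ arrives in time with unknown probability at least $\alpha_y$. Suppose $\alpha_0\le\alpha_1\le1/2$ and the optimal classifier predicts each label with probability at least $\beta$. The worst-case sample complexity at VC dimension $d$ is then
$$\Theta\Big(\frac{d\ln(1/\beta)}{\beta\alpha_1\varepsilon^2}+\frac{\ln(1/\delta)}{\beta\alpha_0\varepsilon^4}\Big).$$
The minimax excess risk therefore decays as $n^{-1/4}$. We find its exact leading constant, which is the same for thresholds and for every class of finite VC dimension at least three. We also determine the value of expedited labels, of the observed delays, and of mixing labelers.

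## I. Introduction

When positive and negative labels arrive at different speeds, the labels seen within a window $W$ are a biased sample. A learner that knows the delay channel can undo the bias. A learner that does not must decide whether it sees few positives because they are rare or because they are slow.

Gaikwad [1] introduced the DCD for this observation model and proved bounds of order $\mathrm{DCD}/\varepsilon^2$ that nearly match at balanced labels. The upper bound assumes an oracle for the label posterior of censored examples. Identifiability and rates for estimating it are left open [1, Remark 14 and fourth open question]. We ask: *how much of the DCD rate survives when the channel must be learned from the censored sample?*

The exponent does not survive, even when the channel consists of two numbers. The channel is revealed by comparing regions whose label frequencies differ. A difference of $\theta$ determines it to accuracy about $1/(\theta\sqrt n)$. If all differences are at most $\theta$, a wrong channel costs only $O(\theta)$. The two effects meet at $\theta=n^{-1/4}$.

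**Contributions.**

1. **Matching PAC bounds.** We determine, up to absolute constants, which pairs of sample size $n$ and expedition budget $B$ allow learning (Theorems 6 and 10). The $\varepsilon^{-4}$ bound holds on three points, at nearly balanced labels, with $\mathrm{DCD}\le2d$.
2. **The exact constant.** We compute the limit of $n^{1/4}$ times the minimax excess risk, including the critical regime $B\asymp\sqrt n$ (Theorem 13).
3. **Delay values.** For exponential delays, one extra bin restores the exponent $2$, at a necessary price of $\alpha_1^{-3}$ (Theorem 14).
4. **Labeler diversity.** Mixing two labelers that differ only in latency can beat either one by an unbounded factor at a matched budget (Theorem 15).

### A. Related Work

**Delayed and missing labels.** Our lower bounds do not contradict [1]. They show that its oracle cannot be removed at the stated rates. With a known channel, weighting observed positives is standard [2], and Coudray et al. [3] give nearly minimax VC bounds. Our channel is the self-masked model of Sportisse et al. [4], who study identification and consistency. The features act there as an instrument, in the sense of d'Haultfœuille [5].

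**Label shift.** Class-conditional censoring is a form of label shift [6]. Our calibration step is a version of the moment estimators in [7], [8]. Their guarantees require a predictor that separates the classes, and degrade with its separation. The nonparametric upper bounds of Maity et al. [9] use a margin condition and a pilot classifier with an invertible confusion matrix. We assume no separation and charge the learner for finding the pilot. To our knowledge, the resulting rate and constant are new.

**Weak identification and decision theory.** Slow parameter estimation near a loss of identification is classical [10], [11]. Constants of the form $\max_z z\bar\Phi(z)$ appear in minimax-regret treatment choice [12], [13]. Our problem combines the two, since the stakes of the decision and the strength of the instrument are the same quantity. The lower bounds use the standard methods of Le Cam and Assouad and the second-moment method [14].

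## II. Setup and the Confounded Family

**Data and observation model.** Draw $n$ independent copies of $(X,Y,D)$, with label $Y\in\{0,1\}$ and delay $D$. Put $A=\mathbf 1\{D\le W\}$. The learner sees $X$ and $A$, and also $(Y,D)$ when $A=1$. It may then *expedite* up to $B\le n$ adaptively chosen examples, which reveals their labels. It may randomize and output any classifier.

Let $\mathcal H$ have VC dimension $d$, with the usual measurability conditions. Write $R(h)=\mathbb P(h(X)\ne Y)$ and $\mathcal E(h)=R(h)-\inf_{\mathcal H}R$. We identify $h$ with the set $\{h=1\}$, write $\mu$ for the law of $X$, and write $\mathbf 0,\mathbf 1$ for the constant classifiers.

**Assumption 1 (Class-conditional channel).** $D$ is independent of $X$ given $Y$. The unknown probabilities $a_y=\mathbb P(A=1\mid Y=y)$ satisfy $a_y\ge\alpha_y$, for known floors $\alpha_y\in(0,1)$.

By exchanging the labels we may take $\alpha_0\le\alpha_1$.

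**Assumption 2 (Both labels are predicted).** Some $h^*\in\mathcal H$ with $\beta\le\mu(h^*)\le1-\beta$ minimizes $R$ over $\mathcal H\cup\{\mathbf 0,\mathbf 1\}$.

Let $\mathcal P$ be the set of distributions satisfying both assumptions. A learner is $(\varepsilon,\delta)$-PAC if $\mathbb P(\mathcal E(\hat h)>\varepsilon)\le\delta$ throughout $\mathcal P$. The upper bounds do not require the Bayes classifier to lie in $\mathcal H$. In all the lower bounds it does.

**Key quantities.** Put $U=AY$, $V=A(1-Y)$, $\pi=\mathbb P(Y=1)$, $p(S)=\mathbb P(Y=1\mid X\in S)$ and $\ell=\ln(1/\delta)$. Define
$$\omega_y=\frac{1-\alpha_y}{\alpha_y},\qquad \sigma^2=\frac{\omega_0+\omega_1}{2},\qquad \nu^2=(1-\alpha_0)(1-\alpha_1).$$
Let $\theta^*=p(h^*)-p((h^*)^c)$. Comparing $h^*$ with the constant classifiers gives
$$p((h^*)^c)\le\tfrac12\le p(h^*),\qquad \mathcal E(\mathbf 0),\ \mathcal E(\mathbf 1)\le2\theta^*. \tag{1}$$
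The letters $c,C$ denote positive absolute constants. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

**Definition 3 (Confounded family).** Fix $\mu$, a small $t>0$, and a function $s$ with $|s|\le3t$. The distributions $P_s^+$ and $P_s^-$ have
$$p(x)=\frac{1\pm t+s(x)}2,\qquad a_1=\frac{(1+t)\alpha_1}{1\pm t},\qquad a_0=\frac{(1+t)\alpha_0}{1\mp t}.$$
In both, $D$ is uniform on $[0,W]$ when $A=1$, and $D=2W$ otherwise.

The channel cancels the shift $\pm t$ in the labels:
$$\begin{aligned}\mathbb P(U=1\mid x)&=\frac{(1+t)\alpha_1}2\Big(1+\frac{s(x)}{1\pm t}\Big),\\ \mathbb P(V=1\mid x)&=\frac{(1+t)\alpha_0}2\Big(1-\frac{s(x)}{1\mp t}\Big).\end{aligned} \tag{2}$$
The three outcomes $U=1$, $V=1$, $A=0$ have probabilities within a factor $1+O(t)$ of
$$\tfrac12\,(\alpha_1,\ \alpha_0,\ 2-\alpha_0-\alpha_1). \tag{3}$$
Also $\mathbb P(Y=1\mid x,A=0)=\varpi+O(t)$, where $\varpi=(1-\alpha_1)/(2-\alpha_0-\alpha_1)$. When $\alpha_1\le1/2$, the implied constants are absolute and $\varpi\in[1/3,2/3]$.

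**Proposition 4 (Basic properties).** (i) Under Assumption 1, $\mathrm{DCD}\le d/\alpha_0$. (ii) Without Assumption 2, no class with two distinct hypotheses is learnable with $B=0$.

*Proof.* Recall from [1] that $\mathrm{DCD}=d/\eta$, with $\eta=I(A,U;Y\mid X)/H(Y\mid X)$, or $\eta=\mathbb P(A=1)$ for noiseless labels. Keeping an arrived label $y$ with probability $\alpha_0/a_y$ produces an erasure channel with $\eta=\alpha_0$. Data processing gives (i).

For (ii), put all mass on a point where two hypotheses differ, and take $s=0$. By (2), $P_0^+$ and $P_0^-$ produce identically distributed samples. Each prediction has excess risk $t$ under one of them. ∎

## III. Main Results

Section III-A gives the PAC bounds and Section III-B the exact constant. Sections III-C and III-D apply the same constructions to delay values and to multiple labelers.

### A. Matching Bounds with Active Expedition

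Define
$$N_{\rm pass}=\frac{d\ln(1/\beta)}{\beta\alpha_1\varepsilon^2}+\frac{\ell}{\beta\alpha_0\varepsilon^4}.$$
Up to the constant $K$, the feasible pairs $(n,B)$ will be those satisfying
$$n\ge KN_{\rm pass}\qquad\text{or}\qquad\Big[\,B\ge\frac{K\ell}{\varepsilon^2}\ \text{ and }\ n\alpha_1+B\ge\frac{Kd}{\varepsilon^2}\,\Big]. \tag{4}$$

We first bound the information in expedited labels. Write $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$.

**Lemma 5 (Adaptive expedition).** Let $\alpha_1\le1/2$. Under hypothesis $\pm$, draw $s$ from a prior and then sample from $P_s^\pm$. Let $\mathrm{Aff}_0$ be the affinity of the two laws of the passive sample. If a test with $B$ expedited labels errs with probability at most $\delta$ under each hypothesis, then
$$\mathrm{Aff}_0\,e^{-CBt^2}\le2\sqrt\delta.$$

*Proof.* Only unrevealed labels need to be expedited. Given any history, the next such label is Bernoulli with mean $\varpi+O(t)$ under both hypotheses. Two such laws have affinity at least $e^{-Ct^2}$. Summing over the labels from last to first shows that the full transcripts have affinity at least $\mathrm{Aff}_0e^{-CBt^2}$. The two error probabilities sum to at least half the squared affinity [14, Lemma 2.3]. ∎

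Say that $\mathcal H$ has a *ladder* if it realizes the patterns $(0,0,1)$ and $(0,1,1)$ on some points $x_{-1},x_0,x_1$. Thresholds have a ladder, as does every class with $d\ge3$.

**Theorem 6 (Lower bound).** Let $\alpha_1\le1/2$, $\beta\le1/4$, $\delta\le1/100$ and $\varepsilon\le c$. Every $(\varepsilon,\delta)$-PAC learner obeys the following.

(i) If $\mathcal H$ has a ladder, then $n\beta\alpha_0\varepsilon^4+B\varepsilon^2\ge c\ell$.

(ii) If $d\ge3$, then $n\alpha_1+B\ge cd/\varepsilon^2$.

(iii) For each $k\ge3$ there is a class with $k\le d\le2k+1$ for which $B\ge c\ell/\varepsilon^2$ or $n\ge cd\ln(1/\beta)/(\beta\alpha_1\varepsilon^2)$.

For the class in (iii), condition (4) with $K=c$ is therefore necessary.

*Proof of (i).* Give $x_{-1},x_0,x_1$ masses $\beta,1-2\beta,\beta$. Fix $\gamma\in(1,2]$ and let $P^\pm=P^\pm_{s^\pm}$, where
$$s^\pm(x_j)=\gamma tj(1\pm\kappa t),\qquad\kappa=\frac{\omega_0-\omega_1}{\omega_0+\omega_1}.$$
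For small $t$ the Bayes classifiers are $(0,1,1)$ and $(0,0,1)$, so $P^\pm\in\mathcal P$. A wrong prediction at $x_0$ costs $(1-2\beta)t$.

Use (2) with $1-\kappa=\omega_1/\sigma^2$ and $1+\kappa=\omega_0/\sigma^2$. The two vectors of outcome probabilities at $x_j$ differ by exactly
$$-\frac{\gamma jt^2}{(1-t)\sigma^2}\,\big(1-\alpha_1,\ 1-\alpha_0,\ \alpha_0+\alpha_1-2\big).$$
Square the entries, divide by (3), and use $(1-\alpha_y)^2/\alpha_y+(1-\alpha_y)=\omega_y$. The $\chi^2$ divergence of one passive observation is
$$\chi^2_{\rm pass}=(1+O(t))\,\frac{8\beta\gamma^2t^4}{\sigma^2}. \tag{5}$$

Now take $\gamma=2$ and $t=5\varepsilon$. Since $\sigma^2\ge1/(4\alpha_0)$,
$$\mathrm{Aff}_0\ge(1-\chi^2_{\rm pass}/2)^n\ge e^{-Cn\beta\alpha_0t^4}.$$
For a PAC learner, $\hat h(x_0)$ is a test with errors at most $\delta$. Lemma 5 and $2\sqrt\delta\le\delta^{1/4}$ give (i).

*Proof of (ii).* This is the usual label-complexity argument. On a shattered set, give two points mass $1/4$ each and deterministic labels $0$ and $1$. Spread the remaining mass evenly over the other $d-2$ points. Give each of these $p(x)=(1\pm10\varepsilon)/2$, with independent uniform signs. Take $a_0=a_1=\alpha_1$.

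By the chain rule, flipping one sign changes the transcript law by a KL divergence of at most $C\varepsilon^2$ times the expected number of labels seen at that point. These expectations sum to at most $n\alpha_1+B$. If (ii) fails, Pinsker's inequality makes the average total variation distance at most $1/4$. The expected fraction of wrong signs is then at least $3/8$. This fraction is at least $1/4$ with probability at least $1/6$, and then $\mathcal E(\hat h)\ge10\varepsilon/8$.

*Proof of (iii).* We hide the only region that reveals the channel. Let $r$ be a power of two with $1/(2\beta)<r\le1/\beta$, so $r\ge4$. Let $\mu$ be uniform on $\mathbb F_r^k\times\mathbb F_r$. Let $\mathcal H$ consist of the sets
$$S_w=\{(x',x''):x''=\langle w,x'\rangle\},\qquad w\in\mathbb F_r^k,$$
and their complements.

The sets $S_w$ shatter the $k$ points $(e_i,0)$. Among any $k+1$ points of one $S_w$, some point is a linear combination of the others, and every $S_{w'}$ containing the others contains it. So $\{S_w\}$ has VC dimension $k$, and Sauer's lemma gives $k\le d\le2k+1$. Each $S_w$ has mass $1/r$, and distinct ones intersect in mass $1/r^2$.

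Take $t=5\varepsilon$, draw $w$ uniformly, and put $s_w^\pm=\mp3t(\mathbf 1_{S_w}-1/r)$. The Bayes classifier is $S_w^c$ under $+$ and $S_w$ under $-$, so Assumption 2 holds. A classifier with $\mu(h)\le1/2$ has excess risk at least $t/4>\varepsilon$ under $+$. The same holds under $-$ when $\mu(h)>1/2$. A PAC learner thus yields a test.

Let $Q$ be the common observation law at $s=0$. Under $Q$ the outcome $o$ is independent of $x$. By (2), one observation has likelihood ratio $1+s_w^\pm(x)\phi^\pm(o)$ with respect to $Q$, where $\mathbb E_Q\phi^\pm=0$ and $\mathbb E_Q(\phi^\pm)^2\le C\alpha_1$. For distinct $w$ the functions $s_w^\pm$ are orthogonal, and their squared norms are at most $9t^2/r$. The passive mixture laws $\bar P^\pm$ therefore satisfy
$$\chi^2(\bar P^\pm\,\|\,Q^n)\le r^{-k}\big[(1+C\alpha_1t^2/r)^n-1\big].$$
If $n\le ckr\ln r/(\alpha_1t^2)$, this is at most $r^{-2k/3}\le1/16$. Then $\mathrm{TV}(\bar P^+,\bar P^-)\le1/4$, so $\mathrm{Aff}_0\ge3/4$. Lemma 5 forces $Bt^2\ge c\ell$. ∎

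**Remark 7 (Logistic labels).** The fourth power also appears for logistic labels and uniform inputs, as used in the experiments of [1]. On $[0,1]$, take $2p^\pm(x)-1=\tanh(t(4x-2\pm1))$. Then $s^\pm(x)=t(4x-2)+O(t^3)$, so the probabilities in (2) differ by $O(t^2)$. The Bayes thresholds are $1/4$ and $3/4$, and the two excess risks of any classifier sum to $\Omega(t)$. Those experiments supply the true base rate, which removes this confounding.

We turn to the upper bound. Hats denote sample averages, and $\hat u(S)$ is the average of $U$ over the examples with $X\in S$. Empty averages are zero. Put
$$G(h)=R(\mathbf 0)-R(h),\qquad\hat G(h)=\hat{\mathbb E}[h(X)(2U/a_1-1)].$$

**Lemma 8 (Uniform estimates).** Let $\beta_0,\zeta,\delta\le1/2$ and $n\ge C(d\ln(1/\beta_0)+\ell)/(\beta_0\alpha_1\zeta^2)$. With probability at least $1-\delta$, every member $S$ of $\mathcal H\cup\{\mathbf 0,\mathbf 1\}$, and every complement of a member, satisfies
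$$|\hat\mu(S)-\mu(S)|\le\zeta\max\{\mu(S),\beta_0\},\qquad|\hat G(S)-G(S)|\le\zeta.$$
If $\mu(S)\ge\beta_0/4$, it also satisfies $|\hat u(S)/a_1-p(S)|\le\zeta$.

*Proof.* We use the relative approximation theorem [15], [16]. For a set system of VC dimension $O(d)$, a sample of size $C(d\ln(1/\beta_0)+\ell)/(\beta_0\zeta^2)$ estimates every probability $P(S)$ to within $\zeta\max\{P(S),\beta_0\}$, with probability at least $1-\delta$. This gives the first claim.

By Assumption 1 we may write $U_i=T_iY_i$, where the $T_i$ are Bernoulli$(a_1)$ and independent of the pairs $(X_i,Y_i)$. A Chernoff bound puts $\sum_iT_i$ within a factor $1\pm\zeta$ of $na_1$. Apply the theorem to the sets $S\times\{1\}$ on the subsample with $T_i=1$. This gives
$$\big|\hat{\mathbb E}[U\mathbf 1_S]/a_1-\mu(S)p(S)\big|\le3\zeta\max\{\mu(S),\beta_0\}.$$
The other claims follow by subtraction and division, after rescaling $\zeta$ and $\delta$. ∎

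For a guess $a$ of $a_1$, let $\hat h_a$ maximize $\hat{\mathbb E}[h(X)(2U-a)]$ over $\mathcal H\cup\{\mathbf 0,\mathbf 1\}$.

**Lemma 9 (Cost of a wrong channel).** If $|\hat G-G|\le\zeta$ on this class, then for every real $a$,
$$\mathcal E(\hat h_a)\le2\zeta+\min\{2\theta^*,\,|a/a_1-1|\}.$$
For $a>0$ we also have $\mathcal E(\hat h_a)\le2\zeta+2\hat{\mathbb E}[U]\,|1/a-1/a_1|$.

*Proof.* Put $\tau=a/a_1-1$. Then $\hat h_a$ maximizes $\hat G(h)-\tau\hat\mu(h)$, so $\hat G(\hat h_a)\ge\hat G(h^*)-|\tau|$. It also satisfies $\hat G(\hat h_a)\ge\hat G(\mathbf 0)$ if $\tau\ge0$, and $\hat G(\hat h_a)\ge\hat G(\mathbf 1)$ if $\tau<0$. Now use (1). For the last claim, note that $\hat h_a$ maximizes $\hat G(h)+2(1/a-1/a_1)\hat{\mathbb E}[hU]$, and $0\le\hat{\mathbb E}[hU]\le\hat{\mathbb E}[U]$. ∎

**Theorem 10 (Oracle-free upper bound).** Let $\beta,\delta\le1/2$. For every class of VC dimension $d$, condition (4) with $K=C$ suffices for $(\varepsilon,\delta)$-PAC learning.

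*Proof.* It suffices to reach error $C\varepsilon$ with probability $1-C\delta$, for small $\varepsilon$. First suppose $n\ge CN_{\rm pass}$, and split the sample in half.

*Finding two regions.* On the first half, with $\beta'=\beta/2$, form
$$\mathcal H'=\{h\in\mathcal H:\beta'\le\hat\mu(h)\le1-\beta'\}.$$
Let $S_+$ maximize $\hat u$ over $\mathcal H'$. Let $S_-$ minimize $\hat u$ over complements of members of $\mathcal H'$. Apply Lemma 8 with $\beta_0=\beta$ and $\zeta=\varepsilon$. Then $h^*\in\mathcal H'$, $\mu(S_\pm)\ge\beta/4$, and
$$\theta:=p(S_+)-p(S_-)\ge\theta^*-4\zeta. \tag{6}$$

*Calibrating.* On the second half, let $u_\pm,v_\pm$ be the averages of $U,V$ over $S_\pm$. Put
$$\check a=\frac{u_+v_--u_-v_+}{v_--v_+},$$
with $\check a=0$ if the denominator vanishes. The residual $\xi=U/a_1+V/a_0-1$ has $\mathbb E[\xi\mid X]=0$. With $\bar v_\pm=v_\pm/a_0$ and $\xi_\pm=u_\pm/a_1+\bar v_\pm-1$, direct substitution gives
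$$\frac{\check a}{a_1}-1=\frac{\bar v_-\xi_+-\bar v_+\xi_-}{\bar v_--\bar v_+}. \tag{7}$$
Let $\Delta$ be the largest of the four errors $|u_\pm/a_1-p(S_\pm)|$ and $|\bar v_\pm-1+p(S_\pm)|$. If $\Delta\le\theta/4$, the numerator in (7) is at most $5\Delta$ in absolute value and the denominator is at least $\theta/2$. So whenever $\theta>0$,
$$\min\{1,|\check a/a_1-1|\}\le10\Delta/\theta. \tag{8}$$

With probability $1-\delta$, each region receives at least $n\beta/16$ examples. The variables $U/a_1$ and $V/a_0$ have range and variance at most $1/\alpha_0$. Bernstein's inequality therefore gives $\Delta\le\varepsilon^2$ with probability $1-C\delta$.

*Learning.* Output $\hat h_{\check a}$, computed on the first half. If $\theta^*\le5\varepsilon$, Lemma 9 gives error at most $12\varepsilon$. Otherwise $\theta\ge\varepsilon$ by (6), and (8) with Lemma 9 gives the same bound.

Now suppose the second alternative in (4) holds. If $B\ge n\alpha_1$, expedite the first $B$ examples and run ordinary ERM on them. If $B<n\alpha_1$, Lemma 8 applies to the passive sample with $\beta_0=1/2$ and $\zeta=\varepsilon$. The first $B$ labels give an estimate $\hat\pi$ within $\varepsilon$ of $\pi$. Take $a=\hat{\mathbb E}[U]/\hat\pi$. Lemma 9 bounds the error by
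$$2\varepsilon+2\big|\hat\pi-\hat{\mathbb E}[U]/a_1\big|\le6\varepsilon.$$
If $\hat\pi$ or $\hat{\mathbb E}[U]$ vanishes, then $\pi\le\varepsilon$ and we output $\mathbf 0$. ∎

**Remark 11 (Two effective sample sizes).** Fix $\beta$ and $\delta$. In the range of Theorem 6, every class with $d\ge3$ has optimal accuracy of order
$$\sqrt{\frac d{n\alpha_1+B}}+\frac1{(n\alpha_0+B^2)^{1/4}}.$$
The first term has the additive form of [1, Theorem 15]. In the second, $B$ expedited labels are worth $B^2$ passive labels of the slower class.

### B. The Exact Constant

The learner above loses constant factors in its calibration step. To remove them, we use (1) to confine $a_1$ to an interval and then shrink the estimate within that interval.

**Lemma 12 (Shrinkage).** Let $I$ be a closed interval of half-length $L$. Let $\rho>0$ and $M=\max_{0\le z\le L}z\bar\Phi(z/\rho)$. There is a function $T:\mathbb R\to I$ such that, for all $a\in I$ and all $y$,
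$$-\frac M{\Phi((y-a)/\rho)}\le T(y)-a\le\frac M{\bar\Phi((y-a)/\rho)}.$$

*Proof.* Put $T_0(y)=\min_{a'\in I}\{a'+M/\bar\Phi((y-a')/\rho)\}$. The upper inequality for $T_0$ is immediate. For the lower one, only $a'<a$ needs checking. Put $z=(a-a')/2\le L$. Since $\bar\Phi$ is log-concave, $1/\bar\Phi$ is convex, and
$$\frac M{\bar\Phi((y-a')/\rho)}+\frac M{\bar\Phi((a-y)/\rho)}\ge\frac{2M}{\bar\Phi(z/\rho)}\ge a-a'.$$
Projecting $T_0(y)$ onto $I$ preserves both inequalities. ∎

**Theorem 13 (Exact minimax risk).** Fix $\beta\in(0,1/2)$, floors $\alpha_0,\alpha_1\in(0,1)$, and a class of finite VC dimension with a ladder. If $B/\sqrt n\to b\in[0,\infty)$, then
$$\lim_{n\to\infty}n^{1/4}\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(\hat h)=(1-2\beta)\,\psi,$$
where
$$\psi=\max_{z\ge0}\ z\,\bar\Phi\left(\sqrt{\frac{2\beta z^4}{\sigma^2}+\frac{bz^2}{\nu^2}}\right).$$

For $b=0$ we have $\psi=c_*(\sigma^2/(2\beta))^{1/4}$, with $c_*=\max_{u\ge0}\sqrt u\,\bar\Phi(u)\approx0.219$. The rate is $n^{-1/4}$ even when 99% of the labels of each class are guaranteed to arrive. A budget of $o(\sqrt n)$ expedited labels does not change the leading constant.

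*Proof of the lower bound.* Use the pair from Theorem 6(i) with $t=zn^{-1/4}$. At each point, the two censored posteriors differ by $2t/(2-\alpha_0-\alpha_1)+O(t^2)$. One expedited label therefore has divergence
$$\chi^2_{\rm exp}=(1+O(t))\,4t^2/\nu^2,$$
whichever censored example is chosen. With probability tending to one there are at least $B$ censored examples. We may assume that the learner then expedites exactly $B$ of them.

The log-likelihood ratio of the transcript is a sum of $n$ independent terms of size $O(t^2)$ and $B$ adapted terms of size $O(t)$. By Taylor expansion, under $P^\pm$ each term has conditional mean $\pm\chi^2/2$ and conditional variance $\chi^2$, up to factors $1+O(t)$. Here $\chi^2$ is $\chi^2_{\rm pass}$ from (5) or $\chi^2_{\rm exp}$. The martingale central limit theorem [17] gives the limit law $\mathcal N(\pm2\Lambda,4\Lambda)$, with
$$\Lambda=2\beta\gamma^2z^4/\sigma^2+bz^2/\nu^2.$$
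Every test thus has average error at least $\bar\Phi(\sqrt\Lambda)-o(1)$. Each error costs $(1-2\beta)t$. Let $\gamma\downarrow1$ and maximize over $z$.

*Proof of the upper bound.* Implied constants may now depend on $d,\beta,\alpha_0,\alpha_1,b$. Split the sample into three parts. The first and third have size $\lceil n^{3/4}\rceil$, so the second has size $(1-o(1))n$.

Put $\zeta=n^{-1/3}$. On the first part, Lemma 8 holds with $\beta_0=\beta$ and failure probability $1/n$. Condition on a first part for which it holds. All estimates below are uniform over such parts and over $P\in\mathcal P$. In limit arguments we may pass to subsequences on which bounded parameters converge.

Form $\mathcal H'$, $S_\pm$ and $\theta$ as in Theorem 10, now with $\beta'=\beta-\zeta$. Then $h^*\in\mathcal H'$ and $\mu(S_\pm)\ge\beta-2\zeta$. We will choose an estimate $\tilde a$ and output a maximizer $\hat h$ of $\hat{\mathbb E}[h(X)(2U-\tilde a)]$ over $\mathcal H'$, computed on the first part. Put $\tau=\tilde a/a_1-1$.

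*Step 1: reduction to a tail bound.* The function
$$F(z)=\max_{h\in\mathcal H'}\{\hat G(h)-z\hat\mu(h)\}$$
is convex and piecewise linear. Its second derivative is a measure of mass at most $1-2\beta'$. Since $-\hat\mu(\hat h)$ is a subgradient of $F$ at $\tau$,
$$\mathcal E(\hat h)-2\zeta\le F(0)-\hat G(\hat h)\le\int_{[\min(0,\tau),\max(0,\tau)]}|z|\,F''(dz).$$
By Fubini's theorem, it suffices to arrange
$$\sup_{z>0}\ z\max\{\mathbb P(\tau\ge z),\,\mathbb P(\tau\le-z)\}\le(\psi+o(1))\,n^{-1/4}. \tag{9}$$
The left side is at most $\mathbb E|\tau|$.

*Step 2: an interval for the channel.* By (1) and Lemma 8,
$$a_1\in I:=[\,2\hat u(S_-)-2\zeta,\ 2\hat u(S_+)+2\zeta\,].$$
Also $p(S_+)\ge1/2-2\zeta$ and $p(S_-)\le1/2+2\zeta$. The half-length $L$ and midpoint $m$ of $I$ satisfy
$$L=a_1(\theta+O(\zeta)),\qquad m=a_1\big(p(S_+)+p(S_-)+O(\zeta)\big)\in[a_1/3,2a_1].$$
Put $\vartheta=n^{1/4}L/m$, which the learner can compute. Fix a large constant $K$.

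If $\vartheta\le1/K$, take $\tilde a=m$. Then $|\tau|\le2n^{-1/4}/K$.

If $\vartheta\ge K$, compute $\check a$ on the second part and let $\tilde a$ be its projection onto $I$. Here $\theta\ge Kn^{-1/4}/4$, $|\tau|\le3$ and $\mathbb E\Delta=O(n^{-1/2})$. So (8) gives $\mathbb E|\tau|=O(n^{-1/4}/K)$.

For large enough $K$, both cases satisfy (9). It remains to treat $1/K<\vartheta<K$. In this case $\theta=(\vartheta+o(1))n^{-1/4}$, $p(S_\pm)\to1/2$ and $m/a_1\to1$. By (1) and (6), also $\pi\to1/2$.

*Step 3: the passive estimate.* Put $g=\mathbf 1_{S_+}/\mu(S_+)-\mathbf 1_{S_-}/\mu(S_-)$. In (7), $\bar v_\pm\to1/2$ and $(\bar v_--\bar v_+)/\theta\to1$ in probability. Summing over the second part,
$$n^{1/4}\Big(\frac{\check a}{a_1}-1\Big)=\frac1{2\vartheta\sqrt n}\sum_ig(X_i)\xi_i+o_P(1).$$
The summands are bounded and centered. The cross term in $g^2$ is nonpositive, so
$$\mathbb E[g^2\xi^2]\le\sum_\pm\frac1{\mu(S_\pm)}\Big(\frac{p(S_\pm)}{a_1}+\frac{1-p(S_\pm)}{a_0}-1\Big)\le\frac{2\sigma^2}\beta+o(1).$$
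The scaled error is therefore asymptotically centered normal. Its variance is $\mathbb E[g^2\xi^2]/(4\vartheta^2)\le1/J_1+o(1)$, where $J_1=2\beta\vartheta^2/\sigma^2$.

*Step 4: the expedited estimate.* Put $J_2=b/\nu^2$, and skip this step if $b=0$. On the third part, expedite the first $B$ censored examples, or all of them if there are fewer. Let $\bar Y$ be their mean label. With averages over this part, put
$$\hat\pi=\hat{\mathbb E}[U]+\hat{\mathbb P}(A=0)\,\bar Y,\qquad a'=\hat{\mathbb E}[U]/\hat\pi.$$
The passive averages have error $O_P(n^{-3/8})$. Suppose $\mathbb P(A=0)$ stays away from zero. Then $n^{1/4}(\hat\pi-\pi)$ is asymptotically centered normal, with variance
$$\mathbb P(Y=1,A=0)\,\mathbb P(Y=0,A=0)/b.$$
Since $\pi\to1/2$, the scaled error $n^{1/4}(a'/a_1-1)$ has asymptotic variance $(1-a_0)(1-a_1)/b\le1/J_2$.

If instead $\mathbb P(A=0)\to0$, the mean squared error of $\hat\pi$ is $O(\mathbb P(A=0)/B+n^{-3/4})$. The same conclusion then holds with variance zero.

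*Step 5: combining and shrinking.* Put $J=J_1+J_2$. Average the independent estimates $\check a$ and $a'$ with weights $J_1/J$ and $J_2/J$. The scaled error is asymptotically normal with variance $v\le1/J+o(1)$.

Since $a_1=2\mathbb EU+o(1)$ and $a_0=2\mathbb EV+o(1)$, the formulas above give a consistent plug-in estimate $\hat v$. Add independent centered Gaussian noise of variance $m^2n^{-1/2}(1/J-\hat v)_+$, and call the result $y$. With $\rho=mn^{-1/4}J^{-1/2}$, the variable $(y-a_1)/\rho$ converges to a standard normal.

Take $\tilde a=T(y)$ from Lemma 12. Its constant is
$$M=mn^{-1/4}\max_{0\le z\le\vartheta}z\bar\Phi(z\sqrt J)\le mn^{-1/4}\psi,$$
because $z^2J\ge2\beta z^4/\sigma^2+bz^2/\nu^2$ for $z\le\vartheta$. At $a=a_1$, both denominators in Lemma 12 are asymptotically uniform on $[0,1]$. Hence, uniformly in $z>0$,
$$\mathbb P(\pm\tau\ge z)\le\frac M{a_1z}+o(1).$$
Finally, $|\tau|\le2L/a_1=O(n^{-1/4})$, so only $z=O(n^{-1/4})$ matters. Multiplying by $z$ gives (9). ∎

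### C. Delay Informativeness via One Extra Bin

In Definition 3 the observed delays carry no information. They become useful when the shape of the delay law is known.

**Theorem 14 (Exponential delays).** Suppose also that $D$ given $Y=y$ is exponential with unknown rate $\lambda_y$. Let $B=0$ and $d\ge7$, with the other parameters as in Theorem 6. The worst-case sample complexity over classes of VC dimension at most $d$ is
$$\Theta\Big(\min\Big\{N_{\rm pass},\ \frac d{\alpha_1\varepsilon^2}+\frac\ell{\alpha_1^3\varepsilon^2}\Big\}\Big).$$
It suffices to record which half of the window contains each arrival. A learner that sees only $(X,A,U)$ still needs $\Omega(N_{\rm pass})$ samples.

*Proof.* Put $f=\mathbb P(D\le W/2\mid U=1)=1/(1+e^{-\lambda_1W/2})$. Then $a_1=1-(1/f-1)^2$, an $8$-Lipschitz function of $f\in[1/2,1]$. Estimate $f$ from the $N=n\hat{\mathbb E}[U]$ observed positives. Clip the estimate to $[1/2,1]$, and clip the resulting value $a$ to $[\alpha_1,1]$.

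Hoeffding's inequality gives $|a-a_1|\le C\sqrt{\ell/N}$. Lemma 8 with $\beta_0=1/2$ and $\zeta=\varepsilon$ gives $\hat{\mathbb E}[U]\le2a_1$. Therefore
$$\hat{\mathbb E}[U]\,\Big|\frac1a-\frac1{a_1}\Big|\le C\sqrt{\frac\ell{n\alpha_1^3}}.$$
Lemma 9 yields the second term of the minimum. If $N=0$, then $\pi\le\varepsilon$ and we output $\mathbf 0$. Theorem 10 yields the first term.

For the lower bound, realize the channels of Theorem 6 by $\lambda_yW=-\ln(1-a_y)$. The law of $(X,A,U)$ is unchanged, which proves the last claim. The proof of Theorem 6(ii) is also unaffected.

In Definition 3 we now have $|\lambda_y^+-\lambda_y^-|W\le C\alpha_1t$. Given arrival, $D/W$ follows an exponential family on $[0,1]$ with natural parameter $-\lambda_yW$. Its log-partition function has second derivative at most $1/4$. So the two laws of an observed delay have affinity at least $e^{-C\alpha_1^2t^2}$, and they do not depend on $s$.

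In construction (i), an example arrives with probability at most $2\alpha_1$. The affinity per example drops by at most $C\alpha_1^3t^2$.

In construction (iii), the laws without delay values share mass at least $3/4$. By Markov's inequality, at least $1/2$ of shared mass lies on samples with at most $8n\alpha_1$ arrivals. Hence $\mathrm{Aff}_0\ge\frac12e^{-Cn\alpha_1^3t^2}$.

Since $4\sqrt\delta\le\delta^{1/6}$, parts (i) and (iii) of Theorem 6 both hold with $n\alpha_1^3$ in place of $B$. Together with part (ii), they give the bound. ∎

### D. Diversity across Labelers

Experiment 5 of [1] found no gain from mixing labelers at a matched budget. It suggested that a gain would require differences in label quality or input coverage. Latency alone is enough when it is label-dependent and unknown.

Let labeler $k$ satisfy Assumption 1 with floors $\alpha_0^{(k)},\alpha_1^{(k)}\le1/2$, in either order. Each of the $n$ examples is sent to one labeler, by any adaptive rule, and $B=0$.

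**Theorem 15 (Two labelers suffice).** In the parameter range of Theorem 14, the worst-case sample complexity with finitely many labelers is $\Theta(N_{\rm pass})$, evaluated at the floors $\alpha_y=\max_k\alpha_y^{(k)}$ placed in increasing order.

*Proof.* Toss a fair coin between a labeler with the best floor for label $0$ and one with the best floor for label $1$. The mixture satisfies Assumption 1 with floors $\alpha_y/2$, so Theorem 10 applies.

Conversely, a single channel with floors $\alpha_y$ simulates an admissible labeler $k$ by keeping each arrived label $y$ with probability $\alpha_y^{(k)}/\alpha_y$. Theorem 6 therefore applies to every routing rule. ∎

For example, take two labelers with floors $(\alpha,1/2)$ and $(1/2,\alpha)$, and fix $d,\beta,\delta$. Either one alone needs $\Theta(\alpha^{-1}\varepsilon^{-4})$ examples. Their mixture needs $\Theta(\varepsilon^{-4})$. With known channels, Lemmas 8 and 9 show that either one already attains the uncensored order $\varepsilon^{-2}$. The gain from mixing is thus entirely a gain in calibration.

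## IV. Discussion and Open Questions

Without the oracle, sample complexity contains a calibration term that the DCD does not capture. The term involving the VC dimension is governed by the faster label. The calibration term is governed by the slower label, grows as $\varepsilon^{-4}$, and dominates as $\varepsilon\to0$. In particular, the agnostic DCD characterization asked about in [1] cannot hold for learners that must estimate the channel.

Three questions remain. First, the factor $\ln(1/\beta)/\beta$ multiplying $d$ is necessary for the class in Theorem 6(iii). Which parameter determines it for a given class? Second, which families of feature-dependent channels still permit the rate $n^{-1/4}$? Third, what replaces Assumption 2 when there are more than two labels?

## References

[1] M. Gaikwad, "Delay Complexity Dimension: Learning with delayed and censored labels," arXiv:2610.18935, 2026.

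[2] C. Elkan and K. Noto, "Learning classifiers from only positive and unlabeled data," *KDD*, 2008.

[3] O. Coudray, C. Keribin, P. Massart, and P. Pamphile, "Risk bounds for PU learning under Selected At Random assumption," arXiv:2201.06277, 2022.

[4] A. Sportisse, H. Schmutz, O. Humbert, C. Bouveyron, and P.-A. Mattei, "Are labels informative in semi-supervised learning? Estimating and leveraging the missing-data mechanism," *ICML*, 2023.

[5] X. d'Haultfœuille, "A new instrumental method for dealing with endogenous selection," *J. Econometrics*, 2010.

[6] A. C. Miller and J. Futoma, "Label shift estimators for non-ignorable missing data," arXiv:2310.18261, 2023.

[7] Z. Lipton, Y.-X. Wang, and A. Smola, "Detecting and correcting for label shift with black box predictors," *ICML*, 2018.

[8] A. F. Vaz, R. Izbicki, and R. B. Stern, "Quantification under prior probability shift: The ratio estimator and its extensions," *JMLR*, 2019.

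[9] S. Maity, Y. Sun, and M. Banerjee, "Minimax optimal approaches to the label shift problem in non-parametric settings," *JMLR*, 2022.

[10] D. Staiger and J. H. Stock, "Instrumental variables regression with weak instruments," *Econometrica*, 1997.

[11] A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins, "Likelihood-based inference with singular information matrix," *Bernoulli*, 2000.

[12] K. Hirano and J. R. Porter, "Asymptotics for statistical treatment rules," *Econometrica*, 2009.

[13] A. Tetenov, "Statistical treatment choice based on asymmetric minimax regret criteria," *J. Econometrics*, 2012.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, 2001.

[16] S. Har-Peled and M. Sharir, "Relative $(p,\varepsilon)$-approximations in geometry," *Discrete Comput. Geom.*, 2011.

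[17] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
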